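# Optimal Policy Certificates for Episodic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic reinforcement learning in which the learner must certify the quality of each policy before playing it. The environment has $S$ states, $A$ actions and horizon $H$. The start state and the reward may change between episodes, following any fixed sequence of tasks from a set of size $M$. We give a polynomial-time algorithm whose certificates are all valid with high probability, and exceed $\varepsilon$ in only $\widetilde O(SAH^3\log(2M)/\varepsilon^2)$ episodes, simultaneously for every $\varepsilon\in(0,H]$. The dependence on $S,A,H$ and $\varepsilon$ is minimax optimal up to logarithmic factors, and the $S^2$ burn-in term of Dann et al. (2019) disappears. The policies are deterministic, and the certificates for a given task never widen. The main tool is an estimator that detects overfitting separately at each state–action pair. It also learns an $\varepsilon$-Nash equilibrium of a general-sum Markov game in $\widetilde O(H^3S\prod_iA_i/\varepsilon^2)$ episodes, a factor $SH$ fewer than the bound of Liu et al. (2021).

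## 1 Introduction

A regret bound says that a learning agent performs well on average. It says little to the person who is about to be served in the next episode. *Policy certificates*, introduced by Dann et al. (2019), address this. Before each episode, the learner announces an interval that contains both the value of its policy and the optimal value. The cost of learning is then the number of episodes in which this interval is wide.

We study certificates in a tabular Markov decision process (MDP) with step-dependent transitions. Each episode comes with a *task*, which consists of a start state and a reward function. The learner does not choose the tasks, and it must share what it learns among them.

The benchmark result is the ORLC algorithm of Dann et al. (2019). For one reward function and varying start states, the number of its certificates wider than $\varepsilon$ is, in the step-dependent setting,
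$$\widetilde O\Big(\frac{SAH^3}{\varepsilon^2}+\frac{S^2AH^4}{\varepsilon}\Big).$$
The first term is necessary (Domingues et al., 2021). The second dominates unless $\varepsilon\lesssim 1/(SH)$. So the bound is optimal only once there are enough data to estimate the entire transition kernel.

Two later results give different improvements. Zhang et al. (2024) remove the burn-in term from the *regret*. Their analysis bounds a sum of estimation errors over all state–action pairs, and gives no confidence interval for an individual episode. Liu et al. (2024) require that the guarantee for the played policy improve steadily with time. They achieve this for a single task by enumerating all policies, and ask for an efficient algorithm. This leads to the following question.

> *Can an efficient learner certify every episode at the minimax rate, over the full range of accuracies and for changing tasks, without ever weakening a certificate?*

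We show that it can, for every task sequence that is fixed in advance. The number of certificates wider than $\varepsilon$ is $\widetilde O(SAH^3\log(2M)/\varepsilon^2)$, counted over all tasks together. Sequences that react to the observed transitions are not covered.

**The challenge.** A certificate needs a lower bound on the value of a policy that was chosen from the data. Concentration uniformly over all value functions gives such a bound, but it costs a factor $S$ at each pair. Evaluating each policy by Monte Carlo avoids that factor, but the evaluation must be repeated for each of the $M$ tasks.

Keeping certificates narrow is a second difficulty. To improve on accuracy $\varepsilon$, the learner must explore policies that it cannot yet evaluate. Once it has announced accuracy $\varepsilon$, it may no longer play such policies in full.

**Our approach.** Each state–action pair has its own confidence multiplier and its own holdout sample. When the training and holdout samples of a pair disagree, its multiplier doubles. A holdout sample influences the run only through a few doubling times, so it stays accurate at *every* pair. The training samples may overfit badly at some pairs, but their *total* overfitting is $\widetilde O(SAH)$. Hence all intervals are valid, and the average multiplier is polylogarithmic.

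To explore safely, we follow an optimistic policy until the first step at which its expected accumulated uncertainty crosses a threshold. We then switch to a pessimistic policy. Crossing the threshold guarantees progress. A gradual reduction of optimism guarantees that the switch loses little reward.

## 2 Related Work

**Regret and sample complexity.** Azar et al. (2017) obtained the optimal leading term of the regret. Zhang et al. (2024) removed the burn-in, and Zamir et al. (2026) removed the logarithmic factors for large sample sizes. Ridel and Cohen (2026) and Chen and Zhang (2026) study pure exploration for many reward functions, where the policies played during exploration need not be good. Wu et al. (2021) bound the regret under adversarially chosen rewards, at the price of a dimension factor.

**Guarantees for individual episodes.** Uniform-PAC bounds (Dann et al., 2017) count bad episodes, certificates identify them in advance, and uniform last-iterate bounds (Liu et al., 2024) confine them to the start of the run. Theorem 3.1 implies all three guarantees.

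**Techniques.** The union bound over histories of dyadic sample counts is due to Zhang et al. (2024). We adapt the notion of a triangular procedure from Wang (2026), who also explores only through near-optimal policies, in a stopping problem. Protecting a holdout by revealing only rare disagreements comes from adaptive data analysis (Dwork et al., 2015; Blum and Hardt, 2015). We also use separate data sets for different accuracy levels (He et al., 2021), a propagated uncertainty as a stopping rule (Ménard et al., 2021), and pointwise Bellman inequalities (Simchowitz and Jamieson, 2019). Li et al. (2023) concatenate a safe and an optimistic policy within an episode for conservative exploration.

## 3 Problem Setting and Main Guarantee

The states form layers $\mathcal S_1,\dots,\mathcal S_{H+1}$ of size at most $S$, and the last layer is terminal. There are $A$ actions, so there are at most $N=SAH$ state–action *pairs* $x=(s,a)$. Playing a pair $x$ of layer $h$ produces a fresh outcome $y$ from an unknown distribution $P_x$. The outcome is observed and determines the next state $s'\in\mathcal S_{h+1}$.

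A task $z\in[M]$ consists of a start state $s_1$ and a known function $R(x,y)\in[0,1]$. Unknown random rewards are covered by including them in $y$. Random start states are covered by adding one step. The sequence $z_1,z_2,\dots$ is arbitrary and unknown, but fixed before the interaction.

In episode $t$, the learner sees $z_t$, announces a policy $\pi_t$ and an interval of length $c_t$, and plays $\pi_t$. The certificate is *valid* if the interval contains both the value of $\pi_t$ and the optimal value $V^\star$ of task $z_t$.

**Theorem 3.1 (Main guarantee).** Algorithm 2 runs in polynomial time and plays deterministic Markov policies. For every task sequence and $\delta\in(0,1)$, the following hold with probability at least $1-\delta$.

1. Every certificate is valid.
2. For every $\varepsilon\in(0,H]$, with $\Lambda=1+\ln\big(SAH^2\ln(3M/\delta)/\varepsilon\big)$,
$$\#\{t\ge1:c_t>\varepsilon\}=O\Big(\frac{SAH^3}{\varepsilon^2}\,\Lambda^7\ln\frac{3M}{\delta}\Big).$$
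3. If $t<t'$ and $z_t=z_{t'}$, then $c_{t'}\le c_t$.

By part 2, the $i$th largest certificate is $\widetilde O(\sqrt{SAH^3/i})$. So $\sum_{t\le T}c_t=\widetilde O(\sqrt{SAH^3T})$ for all $T$, and this also bounds the regret. By parts 2 and 3, the $n$th occurrence of any task receives a policy with gap $\widetilde O(\sqrt{SAH^3/n})$, for all $n\ge1$.

The rate is optimal even for $M=1$, because stopping at the first certificate below $\varepsilon$ identifies an $\varepsilon$-optimal policy. Domingues et al. (2021) show that this takes $\Omega(SAH^3\varepsilon^{-2}\log(1/\delta))$ episodes. Their bound assumes $A\ge2$, $S=3+(A^d-1)/(A-1)\ge6$ for an integer $d$, $H\ge\max\{4,3d\}$, $\varepsilon\le H/24$ and $\delta\le1/16$.

The estimator also applies to Markov games. Here an action is a joint action of $I$ players, so $A=\prod_iA_i$. Each player has a reward in $[0,1]$ per step, and the learner controls all players.

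**Theorem 3.2 (Markov games).** For every $\varepsilon\in(0,H]$, there is an algorithm that, with probability at least $1-\delta$, stops after $\widetilde O(H^3S\prod_iA_i/\varepsilon^2)$ episodes and returns a Markov $\varepsilon$-Nash equilibrium for the given start state. It runs in polynomial time given an oracle for Nash equilibria of normal-form games.

For comparison, Liu et al. (2021) need $\widetilde O(H^4S^2\prod_iA_i/\varepsilon^2)$ episodes with the same oracle.

## 4 The Algorithm

From now on, all rewards are divided by $2H$. Let $B_h=(H-h+1)/H$. A *table* $Q$ assigns a number in $[0,B_h]$ to each pair of layer $h$. Write $Q(s)=\max_aQ(s,a)$, with $Q(s)=0$ at terminal states. Ties between actions are broken by a fixed rule. For a given task, define
$$(\mathcal TQ)(x)=\mathbb E_{y\sim P_x}[R(x,y)+Q(s')].$$
The operator $\mathcal T$ is monotone and convex.

Each task moves through levels $k=1,2,\dots$. Each level has its own estimator, which is shared by all tasks and uses only the episodes played at that level. With $\Gamma=2500$ and $q=H+3$, the parameters of level $k$ are
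$$\varepsilon_k=2^{1-k},\qquad \delta_k=2^{-k}\delta,\qquad \eta=\frac{\varepsilon_k}{6\Gamma^2},\qquad \xi=2\Gamma\eta,$$
$$K=2^J,\qquad \iota=\ln\frac{16Nq(K+M)}{\delta_k},\qquad \ell=1600J\iota .$$
Here $J$ is the least positive integer such that
$$K>C_1NJ^2\iota/\eta^2,\qquad C_1=3\cdot10^5. \tag{4.1}$$

**The estimator.** A fair coin assigns each episode of the level to *training* or *holdout*. Let $n_x$ be the number of training visits to $x$. Let $m_x$ be the largest power of two that is at most $n_x/2$, with $m_x=0$ if $n_x<2$. Each pair has a multiplier $\lambda_x$, initially $\ell$, and an *uncertainty*
$$u(x)=\min\Big\{1,\frac{\lambda_x}{\eta m_x}\Big\},$$
which equals $1$ when $m_x=0$.

A *query* at $x$ is a function $F$ from outcomes to $[0,1]$. For a distribution $p$, let $\mu_p$ and $v_p$ be the mean and variance of $F$. For $\alpha\ge1$, define
$$d_\alpha(p,p')=|\mu_p-\mu_{p'}|+\eta\max\{v_p,v_{p'}\}-\alpha\eta\min\{v_p,v_{p'}\}.$$
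Let $\widehat P_x$ and $\widetilde P_x$ be the empirical distributions of the first $m_x$ training outcomes and the first $m_x$ holdout outcomes at $x$. A batch of queries at $x$ is handled in two steps.

- **Holdout test.** While $u(x)<1$ and some query in the batch has $d_4(\widehat P_x,\widetilde P_x)>u(x)/4$, double $\lambda_x$. The change is permanent. Skip this step if fewer than $m_x$ holdout outcomes are available.
- **Answer.** Report $u(x)$. For each query, report its mean $\widehat\mu$ under $\widehat P_x$ and the *radius* $b=8\eta\widehat v+u(x)$, where $\widehat v$ is its variance under $\widehat P_x$. If $u(x)=1$, report $\widehat\mu=0$ and $b=1$ instead.

An answer is *accurate* if the true mean $\mu$ and variance $v$ of the query satisfy
$$|\widehat\mu-\mu|\le b\le64\big(\eta v+u(x)\big). \tag{4.2}$$

**The planner.** Each task stores an upper table $U_0$, a lower table $L_0$, and a more optimistic table $G_0$ that guides exploration. We maintain the following property.

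**Definition 4.1 (Condition $k$).** The stored tables satisfy

- (a) $G_0\ge\mathcal TG_0$, $U_0\ge\mathcal TU_0$ and $L_0\le\mathcal TL_0$;
- (b) $k(G_0-U_0)\ge U_0-L_0$;
- (c) $G_0(s_1)\le V^\star+\varepsilon_k$.

**Algorithm 1 (One call at level $k$).**

1. Set $C=(kG_0+U_0)/(k+1)$. All functions below are zero at terminal states.
2. For $h=H,\dots,1$:
   - At each pair of layer $h$, submit the $q$ queries $R+U(s')$, $R+L(s')$, $R+G(s')$ and $W_j(s')$ for $j\in[H]$. Index the answers by $U,L,G$ and $j$.
   - At each such pair, set
$$U=\min\{U_0,\ \widehat\mu_U+b_U\},\qquad L=\max\{L_0,\ \widehat\mu_L-b_L\},$$
$$G=\min\{C,\ \widehat\mu_G+b_G+3b_U+b_L\}.$$
   - For each $s\in\mathcal S_h$, let $\pi(s)$ maximize $G(s,\cdot)$. For $j<h$, set $W_j(s)=0$. For $j\ge h$, set $W_j(s)=\min\{1,\widehat\mu_j+b_j+u\}$, evaluated at $(s,\pi(s))$.
3. If $W_j(s_1)\le\xi$ for all $j$, return PROMOTE with the tables $(G,U,L)$.
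4. Otherwise, let $j$ be the first index with $W_j(s_1)>\xi$. Return the policy that follows $\pi$ in steps $1,\dots,j$ and is greedy for $L_0$ afterwards.

**Algorithm 2 (Full schedule).** Every task starts at level 1, with $G_0=B_h$, $U_0=B_h/2$ and $L_0=0$ on layer $h$. In episode $t$:

1. Call Algorithm 1 for task $z_t$ at its current level. On PROMOTE, replace its stored tables by the returned ones, raise its level by one, and repeat.
2. When a call at level $k$ returns a policy, announce it with the interval $[G_0(s_1)-\gamma_k,\ G_0(s_1)]$, where $\gamma_k=\min\{1,\frac32(k+1)^2\varepsilon_k\}$. In the original units, $c_t=2H\gamma_k$.
3. Play the policy and give the trajectory to the estimator of level $k$.

For any data, induction gives $0\le U,L\le B_h/2$ and $0\le G\le B_h$. So all queries take values in $[0,1]$. A level without data has $u\equiv1$, hence $W_1(s_1)=1>\xi$, and it does not promote. Episode $t$ therefore makes at most $t$ calls, and the running time is polynomial.

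The next proposition describes a call whose answers are accurate. It is proved in Section 7.

**Proposition 4.2 (Invariant propagation).** Suppose that Condition $k$ holds and that all answers in a call at level $k$ are accurate. If the call promotes, the new tables satisfy Condition $k+1$. Otherwise the certificate is valid, and the returned policy satisfies
$$\mathbb E\min\Big\{1,\sum_{h\le H}u(x_h)\Big\}>\eta.$$

## 5 Three Deterministic Lemmas

Fix a call that satisfies the hypotheses of Proposition 4.2. Expectations in this section refer to a fresh trajectory $s_1,x_1,R_1,s_2,\dots$, with all data held fixed.

Backward induction shows that $Q\ge\mathcal TQ$ implies $Q\ge Q^\star$, where $Q^\star$ is the optimal action-value function. It also shows that $Q\le\mathcal TQ$ implies $Q\le Q^\rho\le Q^\star$, where $\rho$ is greedy for $Q$ and $Q^\rho$ is its action-value function.

**Lemma 5.1 (The tables keep their order).** The tables $(G,U,L)$ satisfy parts (a) and (b) of Condition $k+1$. Moreover,
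$$U-\mathcal TU\le2b_U,\qquad \mathcal TL-L\le2b_L,\qquad G-\mathcal TG\le2b_G+3b_U+b_L. \tag{5.1}$$

*Proof.* The bounds (5.1) follow directly from (4.2).

Convexity gives $C\ge\mathcal TC$, and monotonicity gives $\mathcal TC\ge\mathcal TG$. Also $\widehat\mu_G+b_G\ge\mathcal TG$. Hence $G\ge\mathcal TG$. The same argument applies to $U$ and $L$, using $U_0\ge\mathcal TU_0\ge\mathcal TU$ and $L_0\le\mathcal TL_0\le\mathcal TL$. This proves (a).

Let $\kappa=1/(k+1)\le1/2$. Part (b) states that $G\ge(1+\kappa)U-\kappa L$, and we prove it by backward induction. Condition $k$ gives
$$C\ge U_0+\kappa(U_0-L_0)\ge(1+\kappa)U-\kappa L.$$
Suppose the claim holds at all pairs of the next layer. Choosing an action that maximizes $U(s',\cdot)$ shows that $G(s')\ge(1+\kappa)U(s')-\kappa L(s')$. Together with (5.1), this gives
$$\begin{aligned}\widehat\mu_G+b_G+3b_U+b_L&\ge(1+\kappa)\mathcal TU-\kappa\mathcal TL+3b_U+b_L\\&\ge(1+\kappa)U-\kappa L.\end{aligned}$$
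So both terms in the definition of $G$ satisfy the bound. ∎

For a Markov policy $\pi$, possibly randomized, and $0\le j\le H$, define the *risk*
$$p_j=\mathbb E_\pi\min\Big\{1,\sum_{h\le j}u(x_h)\Big\}.$$
Let $\tau$ be the first $h\le j$ with $\sum_{i<h}u(x_i)\ge1$, and let $\tau=j+1$ if there is none. Write $\langle g\rangle=\mathbb E_\pi\sum_{h<\tau}g(x_h)$. The event $\{h<\tau\}$ is determined before step $h$. Since $u\le1$,
$$\langle u\rangle\le2p_j,\qquad \mathbb P(\tau\le j)\le p_j. \tag{5.2}$$

**Lemma 5.2 (Risk bounds the radii).** Let $f$ map states to $[0,1]$. Let $b$ be the radius of accurate answers to the query $f(s')$, or to the query $R+f(s')$. Suppose that, for one fixed choice of sign and all $h\le j$,
$$\pm\,\mathbb E_\pi[f(s_{h+1})-f(s_h)\mid s_h]\le3\,\mathbb E_\pi[b(x_h)\mid s_h].$$
Then $\langle b\rangle\le384(\eta+p_j)$.

*Proof.* Take $g=1-f$ for the plus sign and $g=f$ for the minus sign. Given $s_h$, let $\bar g$ and $\bar b$ be the conditional means of $g(s_{h+1})$ and $b(x_h)$. Then $\bar g\ge g(s_h)-3\bar b$. Since $g$ takes values in $[0,1]$, this implies $\bar g^2\ge g(s_h)^2-6\bar b$. Therefore
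$$\mathbb E\big[\operatorname{Var}(f(s_{h+1})\mid x_h)\ \big|\ s_h\big]\le\mathbb E[g(s_{h+1})^2\mid s_h]-g(s_h)^2+6\bar b.$$
Summing over $h<\tau$ bounds the expected total of these variances by $1+6\langle b\rangle$.

The query has variance $v\le2\operatorname{Var}(f(s')\mid x)+1/H$, so $\langle v\rangle\le3+12\langle b\rangle$. By (4.2) and (5.2),
$$\langle b\rangle\le192\eta+768\eta\langle b\rangle+128p_j.$$
The claim follows because $\eta\le1/1536$. ∎

**Lemma 5.3 (Risk bounds the loss).** For the policy $\pi$ of Algorithm 1 and $1\le j\le H$,
$$p_j\le W_j(s_1)\le\Gamma(\eta+p_j), \tag{5.3}$$
$$G(s_1)-\mathbb E_\pi\Big[\sum_{h\le j}R_h+G(s_{j+1})\Big]\le\Gamma(\eta+p_j). \tag{5.4}$$

*Proof.* On layers $h\le j$, accuracy and $b_j\ge u$ give
$$\min\{1,\ u+\mathbb EW_j(s')\}\le W_j(s)\le\mathbb EW_j(s')+3b_j.$$
The left inequality, Jensen's inequality and backward induction give $W_j(s_1)\ge p_j$. The right inequality lets us apply Lemma 5.2 with the minus sign. Since $W_j$ vanishes on layer $j+1$, telescoping up to $\tau$ gives
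$$W_j(s_1)\le3\langle b_j\rangle+\mathbb P(\tau\le j)\le1153(\eta+p_j).$$

For $Q\in\{G,U,L\}$, Lemma 5.1 gives $\mathbb EQ(s')\le(\mathcal TQ)(x)\le Q(s)+2b_Q(x)$. So Lemma 5.2 applies to all three tables with the plus sign. Since $\pi$ is greedy for $G$, (5.1) yields
$$G(s_1)-\mathbb E_\pi\Big[\sum_{h<\tau}R_h+G(s_\tau)\Big]=\langle G-\mathcal TG\rangle\le6\cdot384(\eta+p_j).$$
Replacing $\tau$ by $j+1$ lowers the bracketed quantity by at most $\mathbf 1\{\tau\le j\}$. Now (5.2) gives (5.4). ∎

## 6 Concentration Bound

This section analyzes the estimator of a single level.

### 6.1 Notation

**Definition 6.1 (Triangular procedure).** A deterministic procedure is *triangular* if each call to it works as follows. It visits the layers in the order $H,\dots,1$ and submits one batch of at most $q$ queries at each pair. Each batch is a fixed function of the answers already received in this call from later layers. Finally, as a fixed function of all answers in the call, it either selects a policy for one episode or retires.

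A *run* consists of at most $M$ triangular procedures that share one estimator, together with a fixed sequence of requests to call them. Requests for retired procedures are skipped. We stop the run after its $K$th episode, if there is one. A run therefore contains at most $K+M$ calls.

The *profile* is the vector $(m_x,\lambda_x)_x$. Each coordinate increases at most $J$ times in a run. Indeed, $m_x\le K/2$, and $\lambda_x$ doubles only while $\lambda_x<\eta m_x$.

For a query at $x$ and a sample of size $m$ with empirical distribution $p$, define
$$\operatorname{err}=16\eta m\,\max\{0,\ d_2(p,P_x)\}.$$

### 6.2 Main concentration lemma

Let $\bar p_i=\mathbb E\min\{1,\sum_{h\le H}u(x_h)\}$, computed for the policy and the uncertainties in force in the $i$th episode of the run.

**Theorem 6.2 (Accuracy at every pair).** In any run, with probability at least $1-\delta_k$, all answers are accurate and
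$$\sum_i\bar p_i\le C_1NJ^2\iota/\eta .$$

The proof uses two elementary facts, which are established in Appendix A.

**Lemma 6.3.**

1. For a fixed query, an i.i.d. sample of fixed size and any $\zeta\ge0$, we have $\mathbb P(\operatorname{err}>400\zeta)\le4e^{-\zeta}$.
2. If $d_\alpha(p,p')\le w$ and $d_{\alpha'}(p',p'')\le w'$ with $w,w'\ge0$, then $d_{\alpha\alpha'}(p,p'')\le\alpha'w+\alpha w'$.

*Proof of Theorem 6.2.* Draw the coins in advance. For each pair $x$, also draw two infinite i.i.d. sequences from $P_x$, a training tape and a holdout tape. Each visit reads the next unused entry of the appropriate tape. This produces the correct law for the run.

Define the *ideal run* by letting each test read the first $m_x$ entries of the holdout tape, whether or not they have been collected. Holdout trajectories have no effect on the ideal run. Appendix B.1 shows that the real and ideal runs coincide, except with probability $\delta_k/16$. Steps 1–3 concern the ideal run.

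**Step 1: each holdout sample stays accurate.** Fix a pair $x$. Condition on the coins and on all tapes except the holdout tape of $x$. That tape affects the run only through the calls at which $\lambda_x$ doubles, counted with multiplicity. There are at most $(K+M+1)^J$ such doubling schedules.

For each schedule, consider the run in which $\lambda_x$ is forced to follow it. This run does not depend on the holdout tape of $x$. It produces at most $q(K+M)$ combinations of a query at $x$ and a sample size. The ideal run equals one of these forced runs.

By Lemma 6.3(1) and a union bound, every query of the ideal run, at every pair, has holdout error at most $\ell$, except with probability
$$4Nq(K+M+1)^{J+1}e^{-4J\iota}\le4Nq\,e^{-2\iota}\le\delta_k/16.$$
Since $\lambda_x\ge\ell$, on this event
$$d_2(\widetilde P_x,P_x)\le u(x)/16\qquad\text{whenever }u(x)<1. \tag{6.1}$$

An answer with $u(x)=1$ is trivially accurate. An answer with $u(x)<1$ has passed the test, so (6.1) and Lemma 6.3(2) give $d_8(\widehat P_x,P_x)\le u(x)$. It follows that
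$$|\widehat\mu-\mu|\le8\eta\widehat v+u=b,\qquad \eta\widehat v\le8\eta v+u.$$
The second inequality gives $b\le64\eta v+9u$. So all answers are accurate.

**Step 2: the total training error is small.** A *history* lists, in order, the coordinates of the profile that increase. It has at most $2NJ$ entries. So there are at most $(2N+1)^{2NJ}$ histories, and each passes through at most $2NJ+1$ profiles.

Fix a history. A procedure, a profile and the training tapes determine all queries of a call in which the profile is held fixed. Let $Z_x\ge0$ be the largest training error at $x$ over all procedures, all profiles of the history with $m_x>0$, and all resulting queries. This is a maximum of at most $D=(2NJ+1)Mq$ terms.

By triangularity, the queries at $x$ depend only on the tapes of later layers. Given those tapes, the variables $Z_x$ of one layer are independent, and $\mathbb P(Z_x>400\zeta)\le4De^{-\zeta}$. Integrating this tail gives $\mathbb Ee^{Z_x/800}\le4\sqrt D$ conditionally. Taking expectations one layer at a time,
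$$\mathbb E\exp\Big(\sum_xZ_x/800\Big)\le(4\sqrt D)^N\le e^{N\iota}.$$
Now apply Markov's inequality and a union bound over histories, using $2N+1\le e^\iota$. Except with probability $e^{-\iota}\le\delta_k/16$, every history satisfies
$$\sum_xZ_x\le800(N\iota+2NJ\iota+\iota)\le3200NJ\iota. \tag{6.2}$$

**Step 3: the multipliers are small on average.** Take the history of the ideal run itself. During a call, the coordinates of a layer do not change after that layer has been answered. So the queries of the call are exactly those generated by its final profile, and they are included in the definition of $Z_x$.

Suppose a query at $x$ fails the test. Then $d_2(\widehat P_x,P_x)>u(x)/16$. Otherwise (6.1) and Lemma 6.3(2) would give $d_4(\widehat P_x,\widetilde P_x)\le u(x)/4$. Hence the training error of this query exceeds the current value of $\lambda_x$. Therefore $\lambda_x\le\max\{\ell,2Z_x\}$ throughout the run, and (6.2) gives
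$$\sum_x\lambda_x\le8000NJ\iota. \tag{6.3}$$

Appendix B.2 derives the bound on $\sum_i\bar p_i$ from (6.3), with one more failure event of probability $\delta_k/16$. The four failure probabilities sum to less than $\delta_k$. ∎

## 7 Level Closure and Final Bound

*Proof of Proposition 4.2.* If $W_j(s_1)\le\xi$, then $p_j\le\xi$ by (5.3). In that case the right side of (5.4) is at most $\Gamma(\eta+\xi)\le3\Gamma^2\eta=\varepsilon_k/2$.

Suppose the call promotes. Taking $j=H$ in (5.4) gives $G(s_1)\le V^\star+\varepsilon_{k+1}$. Lemma 5.1 supplies the rest of Condition $k+1$.

Otherwise, let $j$ be the first index with $W_j(s_1)>\xi=2\Gamma\eta$. Then $p_j>\eta$ by (5.3). The returned policy agrees with $\pi$ for the first $j$ steps, so its risk also exceeds $\eta$.

It remains to check the certificate. For a table $Q$, put
$$\Phi(Q)=\mathbb E_\pi\Big[\sum_{h<j}R_h+Q(x_j)\Big].$$
Apply (5.4) at $j-1$, where it is trivial if $j=1$. Since $\pi$ is greedy for $G$ and $C\ge G\ge Q^\star$,
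$$\Phi(C)\ge\Phi(G)\ge V^\star-\varepsilon_k/2\ge G_0(s_1)-\tfrac32\varepsilon_k. \tag{7.1}$$
Also $\Phi(G_0)\le G_0(s_1)$, because $G_0\ge\mathcal TG_0$. Subtracting gives
$$\mathbb E_\pi(G_0-C)(x_j)\le\tfrac32\varepsilon_k.$$

Next, $G_0-C=(G_0-U_0)/(k+1)$. So part (b) of Condition $k$ gives
$$C-L_0\le\Big(\frac k{k+1}+k\Big)(G_0-U_0)=k(k+2)(G_0-C).$$
After step $j$, the returned policy follows the greedy policy $\rho$ of $L_0$, and $Q^\rho\ge L_0$. Its value is therefore at least
$$\Phi(L_0)\ge\Phi(C)-\tfrac32k(k+2)\varepsilon_k\ge G_0(s_1)-\tfrac32(k+1)^2\varepsilon_k,$$
where the last step uses (7.1). Its value is also nonnegative and at most $V^\star\le G_0(s_1)\le1$. Hence the certificate is valid. ∎

*Proof of Theorem 3.1.* Give each level its own independent coins and tapes. Tasks never move down, and the task sequence is fixed. Thus the randomness of the levels below $k$ determines which tasks reach level $k$, when they arrive, and which tables they bring.

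Condition on that randomness. Level $k$ is then a run in the sense of Section 6.1. Each arriving task defines a triangular procedure, its occurrences from its arrival onward are the requests, and promotion is retirement. Since $\sum_k\delta_k=\delta$, the conclusion of Theorem 6.2 holds at all levels with probability at least $1-\delta$.

Work on this event and use induction on $k$. The initial tables satisfy Condition 1. Suppose that every task arriving at level $k$ satisfies Condition $k$. By Proposition 4.2, each episode of the run has $\bar p_i>\eta$. Theorem 6.2 and (4.1) then show that the run has fewer than $K$ episodes. So it is never stopped, and it contains all calls made at level $k$. Consequently all certificates at level $k$ are valid, and all promoted tasks satisfy Condition $k+1$. This proves part 1.

Part 3 holds because $\gamma_k=\min\{1,3(k+1)^22^{-k}\}$ is nonincreasing.

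For part 2, let $k^\ast$ be the largest level with $2H\gamma_{k^\ast}>\varepsilon$. Then $2^{k^\ast}<6H(k^\ast+1)^2/\varepsilon$, so $k^\ast=O(\Lambda)$. For $k\le k^\ast$, minimality of $J$ in (4.1) gives
$$J=O(\Lambda),\qquad \iota=O\big(\Lambda\ln(3M/\delta)\big),\qquad K=O(N4^kJ^2\iota).$$
Summing over $k\le k^\ast$ gives $O\big(N4^{k^\ast}\Lambda^3\ln(3M/\delta)\big)$ episodes. Since $4^{k^\ast}=O(H^2\Lambda^4/\varepsilon^2)$, part 2 follows. ∎

## 8 Conclusion and Future Direction

Up to logarithmic factors, certifying every episode of every task costs no more than identifying one near-optimal policy. This holds at all accuracies, with deterministic policies and certificates that never widen. Our holdout argument needs the task sequence to be independent of the observed transitions. It remains open whether an adversary who sees those transitions can force a burn-in cost. We have not tried to optimize the constants or the logarithmic factors.

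## A Proof of Lemma 6.3

### A.1 The tail bound

Let $\mu,v$ be the true mean and variance of the query $F$, and let $\widehat\mu,\widehat v$ be the empirical ones. Let $\bar v$ be the sample average of $(F-\mu)^2$, so that $\widehat v=\bar v-(\widehat\mu-\mu)^2$.

Both $F$ and $(F-\mu)^2$ take values in $[0,1]$ and have variance at most $v$. By Bernstein's inequality, with probability at least $1-4e^{-\zeta}$,
$$\max\{|\widehat\mu-\mu|,\ |\bar v-v|\}\le\sqrt{2v\zeta/m}+\zeta/m.$$
Use $\sqrt{2v\zeta/m}\le\theta v+\zeta/(2\theta m)$, first with $\theta=\eta/8$ and then with $\theta=1/8$. Since $(\widehat\mu-\mu)^2\le|\widehat\mu-\mu|$, we obtain
$$|\widehat\mu-\mu|\le\frac{\eta v}8+\frac{5\zeta}{\eta m},\qquad |\widehat v-v|\le\frac v4+\frac{10\zeta}m.$$
The second bound implies $\max\{v,\widehat v\}-2\min\{v,\widehat v\}\le-v/2+20\zeta/m$. Hence $d_2\le25\zeta/(\eta m)$, and $\operatorname{err}\le400\zeta$.

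### A.2 Composition

The inequality $d_\alpha(p,p')\le w$ is equivalent to
$$|\mu_p-\mu_{p'}|+\eta v_p\le\alpha\eta v_{p'}+w$$
together with the same inequality with $p$ and $p'$ exchanged. Therefore
$$|\mu_p-\mu_{p''}|+\eta v_p\le\alpha\big(|\mu_{p'}-\mu_{p''}|+\eta v_{p'}\big)+w\le\alpha\alpha'\eta v_{p''}+\alpha w'+w.$$
The symmetric computation ends with $\alpha'w+w'$. Both remainders are at most $\alpha'w+\alpha w'$. ∎

## B Sample Counts and Total Risk within a Level

Both arguments concern the real run. There, given the past, each trajectory is independent of its coin.

### B.1 The holdout has enough outcomes

Let $n'_x$ be the number of holdout visits to $x$. A visit multiplies $(3/2)^{n_x}(1/2)^{n'_x}$ by $3/2$ or by $1/2$ with equal probability, so this product is a martingale. By Ville's inequality, except with probability $Ne^{-\iota}\le\delta_k/16$,
$$n_x\ln(3/2)-n'_x\ln2\le\iota$$
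for all pairs and at all times.

A test is needed only when $u(x)<1$, and then $n_x\ge m_x>\ell\ge20\iota$. In that case the display gives $n'_x\ge n_x/2\ge m_x$. So no test is skipped, and the real and ideal runs coincide.

### B.2 Summing the risks

Let $X_i=\min\{1,\sum_hu(x_h)\}$ if the $i$th episode of the run is a training episode, and let $X_i=0$ otherwise. Its conditional mean is $\bar p_i/2$. Since $e^{-X}\le1-X/2$ on $[0,1]$, the process $\exp\sum_i(\bar p_i/4-X_i)$ is a supermartingale. Except with probability $e^{-\iota}\le\delta_k/16$, it follows that
$$\sum_i\bar p_i\le4\sum_iX_i+4\iota.$$

Consider a training visit to $x$ that follows $n$ earlier ones. If $n\ge2$, then $m_x\ge(n+1)/4$. So for every $n$ we have $u(x)\le4\lambda_x/(\eta(n+1))$, where $\lambda_x$ now denotes the final multiplier. Summing over $n<K$ and using (6.3),
$$\sum_iX_i\le\frac{8J}\eta\sum_x\lambda_x\le\frac{64000\,NJ^2\iota}\eta.$$
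Hence $\sum_i\bar p_i\le C_1NJ^2\iota/\eta$. ∎

## C Proof of Theorem 3.2

Divide the rewards $R^1,\dots,R^I$ by $2H$, and let $k$ be the least level with $H\varepsilon_k\le\varepsilon$. Use a single estimator with the parameters of level $k$, taking $M=1$ and $q=I+1$. Repeat the following call, which proceeds backward through the layers.

1. At each pair $x$ of layer $h$, submit the queries $R^i+U^i(s')$ for $i\in[I]$, and $W(s')$. Index the answers by $i$ and $W$. Set $U^i(x)=\min\{B_h,\widehat\mu_i+b_i\}$.
2. At each state $s$, let $\pi(s)$ be a Nash equilibrium of the normal-form game with payoffs $U^i(s,\cdot)$, selected by a fixed measurable rule. Define
$$U^i(s)=\mathbb E_{a\sim\pi(s)}U^i(s,a),\qquad W(s)=\min\big\{1,\ \mathbb E_{a\sim\pi(s)}[\widehat\mu_W+b_W+u]\big\}.$$

If $W(s_1)\le\xi$, stop and return $\pi$. Otherwise play $\pi$ for one episode.

This procedure is triangular, so Theorem 6.2 applies. Work on its event. Lemma 5.2 allows randomized policies, so the proof of (5.3), averaged over actions, gives
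$$p_H\le W(s_1)\le\Gamma(\eta+p_H).$$
Every policy played therefore has risk greater than $\eta$. By (4.1), the algorithm stops after fewer than $K=\widetilde O(SAH^3/\varepsilon^2)$ episodes, and at that point $p_H\le\xi$.

Fix a player $i$. Accuracy gives
$$0\le U^i(x)-\mathbb E[R^i+U^i(s')\mid x]\le2b_i(x).$$
By the left inequality, the equilibrium property and backward induction, $U^i(s)$ is at least the value of player $i$'s best response to $\pi$ from $s$.

The left inequality also lets us apply Lemma 5.2 to $U^i$ with the plus sign. Telescoping as in the proof of (5.4), the value $V^i(\pi)$ of player $i$ satisfies
$$U^i(s_1)-V^i(\pi)\le2\langle b_i\rangle+p_H\le\Gamma(\eta+\xi)\le\varepsilon_k/2.$$
In the original units, no player can gain more than $H\varepsilon_k\le\varepsilon$ by deviating. ∎
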